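# Exact Minimax Efficiency of Counts in Sparse Networks with Bounded Graphons (k-cycle and k-star)

Claude

*Autonomous unpublished manuscript*

The network jackknife estimates the variance of a subgraph count. We ask whether an estimator that exploits the graphon structure could have a smaller error than the count. We work with squared error, motifs of fixed size, and an open, uniformly bounded class of graphons.

The count attains the minimax risk, including its leading constant, for connected motifs with one cycle when the average degree diverges (Section 1). It does so for trees whenever the average degree stays away from zero (Section 2). The main case is constant degree, where the latent positions cannot be recovered. There the conclusion extends to every polynomially bounded local statistic with variance of order $1/n$ (Section 3). For every connected motif with two or more cycles, it fails at slowly diverging degree (Section 4).

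## 1 Efficiency of k-cycle Counts

$G_n$ is an undirected graph on $n$ nodes with adjacency matrix $A$. The latent positions $\xi_i$ are i.i.d. from a probability space $(\Omega,\mu)$. Given the positions, edges are independent with probabilities $\rho_nw(\xi_i,\xi_j)$. We regard $\mu$ as part of the graphon $w$. We do not normalize $\int w$, so the known number $\rho_n$ only fixes the units. Put $\lambda_n=n\rho_n$.

For a fixed connected graph $H$ with $v$ nodes and $e\ge1$ edges, the count and its mean are

$$Z_n=\frac{1}{(n)_v\,\rho_n^{e}}\sum_{\varphi}\prod_{ab\in H}A_{\varphi(a)\varphi(b)},\qquad t(H,w)=\int\prod_{ab\in H}w(x_a,x_b)\,d\mu^v, \tag{1}$$

where $\varphi$ runs over the $(n)_v$ injections of the nodes of $H$ into $\{1,\dots,n\}$.

Let $B(w,\delta)$ be the set of graphons $w'$ of the following form. Each node has a position $x\in\Omega$ and an extra latent *label* $s$. The law of $x$ has $\mu$-density in $[1-\delta,1+\delta]$, and

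$$|w'((x,s),(x',s'))-w(x,x')|\le\delta\,w(x,x').$$

A class $\mathcal W$ is *open* if each $w\in\mathcal W$ has $B(w,\delta)\subset\mathcal W$ for some $\delta>0$. Examples are the class of all graphons with $\sup w<K$, and its intersection with any open cut-distance ball, however small. Define

$$R_n(\mathcal W)=\inf_{\hat\psi}\sup_{w\in\mathcal W}E_w(\hat\psi-E_wZ_n)^2,\qquad V_n(\mathcal W)=\sup_{w\in\mathcal W}\operatorname{Var}_wZ_n. \tag{2}$$

The infimum is over all functions of $G_n$, so $R_n\le V_n$.

Throughout, $\mathcal W$ is nonempty and open, its members are bounded by $K$, and $K\rho_n\le1/2$. In statements about $\mathcal W$ and a motif $H$, we assume $t(H,w)>0$ for some $w\in\mathcal W$.

Let $t_a(x)$ be the integral in (1) with $x_a=x$ held fixed. Put $g=\sum_a(t_a-t(H,w))$ and $\sigma_1^2=\int g^2d\mu$. If $H$ has exactly one cycle, number its nodes $1,\dots,k$ in cyclic order. Let $f_l(x)$ be the density of the tree attached at node $l$, rooted at $x$, with $f_l=1$ if nothing is attached. Put

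$$\Psi(x_1,\dots,x_k)=\sum_\pi\prod_{l=1}^kf_{\pi(l)}(x_l),\qquad \sigma_C^2=\int\Psi\prod_{l}f_l(x_l)w(x_l,x_{l+1})=\frac1{2k}\int\Psi^2\prod_lw(x_l,x_{l+1}),$$

where $\pi$ runs over the $2k$ symmetries of the cycle and $x_{k+1}=x_1$.

**Theorem 1.1.** *Let $H$ be connected with exactly one cycle, of length $k\ge3$, and let $\lambda_n\to\infty$. Put $r_n=n^{-1}+\lambda_n^{-k}$. Then, uniformly on $\mathcal W$,*

$$\operatorname{Var}_wZ_n=\frac{\sigma_1^2}{n}+\frac{\sigma_C^2}{\lambda_n^k}+o(r_n), \tag{3}$$

*and $R_n(\mathcal W)/V_n(\mathcal W)\to1$.*

For the $k$-cycle itself, $\sigma_C^2=2k\,t(H,w)$. Up to normalization, the first term of (3) is the variance found in Lin's note on the jackknife. The second term is dropped there, which requires $\lambda_n^k/n\to\infty$. Theorem 1.1 says that neither term can be reduced in the worst case.

Bickel et al. (2011), Lin et al. (2020) and Zhang and Xia (2022) describe the sampling distribution of counts. The minimax theory of Gao et al. (2015) and Klopp et al. (2017) gives rates for estimating the graphon itself. Exact asymptotics for likelihood estimators were obtained by Bickel et al. (2013) in block models with degree much larger than $\log n$. We know of no earlier exact minimax constant for network moments over a nonparametric class in a regime where edge noise contributes to the leading variance.

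**Proof 1.1.**

*Step 1: a lower bound along a chain.* We use a discrete form of the van Trees inequality (see Gill and Levit, 1995). Write $\mathsf d(P,Q)^2=\int(\sqrt{dP}-\sqrt{dQ})^2$. Let $P_0,\dots,P_N$ be laws, with $N\ge2$, and let $\psi_0,\dots,\psi_N$ be their targets. Suppose $\psi_{\theta+1}-\psi_\theta\ge\Delta>0$ and $\mathsf d(P_\theta,P_{\theta+1})\le d$. Then every estimator satisfies

$$R:=\max_\theta E_\theta(\hat\psi-\psi_\theta)^2\ge\frac{\Delta^2}{4}\Big(\frac1{d^2+\pi^2/N^2}-1\Big). \tag{4}$$

To see this, put $q_\theta=\sqrt{2/N}\sin(\pi\theta/N)$ and $\phi_\theta=q_\theta\sqrt{dP_\theta}$. Then $\sum q_\theta^2=1$ and $\phi_0=\phi_N=0$. Also

$$d_0^2:=\sum_\theta\|\phi_{\theta+1}-\phi_\theta\|^2\le\sum_\theta(q_{\theta+1}-q_\theta)^2+d^2\sum_\theta q_\theta q_{\theta+1}\le\frac{\pi^2}{N^2}+d^2.$$

Summation by parts gives

$$\sum_{\theta=1}^{N-1}\int(\hat\psi-\psi_\theta)\phi_\theta(\phi_{\theta+1}-\phi_{\theta-1})=\sum_\theta(\psi_{\theta+1}-\psi_\theta)\int\phi_\theta\phi_{\theta+1}\ge\Delta(1-d_0^2/2).$$

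By Cauchy–Schwarz the left side is at most $2d_0\sqrt R$. This proves (4).

We apply (4) as follows. Suppose that for every fixed $N$ and small $h>0$, the class contains, for large $n$, a chain with

$$\Delta=h\sqrt{r_n}\,(\alpha+o(1)),\qquad4d^2\le h^2(\iota+\epsilon(h)+o(1)). \tag{5}$$

Here $\alpha,\iota>0$, and $\epsilon(h)\to0$ as $h\to0$. Letting $n\to\infty$, then $N\to\infty$, then $h\to0$ gives $\liminf R_n/r_n\ge\alpha^2/\iota$.

*Step 2: the variance.* Disjoint copies of $H$ are independent. Pairs of copies sharing $v'\ge1$ nodes and $e'$ edges contribute $O(n^{e'-v'}\lambda_n^{-e'})$ to the variance. Their common part is a subgraph of $H$. Hence $e'\le v'$, with equality only if the common part is connected and contains the cycle.

All contributions are therefore $o(r_n)$, except those where the common part is one node or exactly the cycle. These two cases give the two terms of (3).

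Pass to a subsequence on which $1/(nr_n)$ converges. Then $\operatorname{Var}_wZ_n/r_n$ converges uniformly to a convex combination $\sigma^2(w)$ of $\sigma_1^2$ and $\sigma_C^2$. Both are positive for some member of $\mathcal W$. Indeed, take $w$ with $t(H,w)>0$, give each node a fair sign $s$, and multiply $w$ by $(1+\epsilon s)(1+\epsilon s')$. The density of $H$ stays positive, and $g$ now depends on $s$.

It thus suffices to prove $\liminf R_n/r_n\ge\sigma^2(w)$ for each fixed $w\in\mathcal W$ with $\sigma^2(w)>0$.

*Step 3: two kernels that agree on graphs with fewer than $k$ edges.* Give a node at position $x$ a uniform label $s\in\{\pm1\}^k$, and put $y_l=s_l\sqrt{f_l(x)}$. For two nodes define

$$U^\pm=\sum_{l=1}^{k-1}(y_ly'_{l+1}+y_{l+1}y'_l)\pm(y_ky'_1+y_1y'_k).$$

For an edge set $F$ with $e(F)$ edges, let $u_F^\pm=E_s\prod_{ij\in F}U^\pm_{ij}$, where $E_s$ integrates the labels. This vanishes if $F$ has a node of degree one.

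Expand the product. In a given term, let $n_l$ be the number of edges that use the index pair $\{l,l+1\}$, modulo $k$. Its expectation is nonzero only if every $n_{l-1}+n_l$ is even, so all the $n_l$ have the same parity. The sign $\pm$ matters only when they are all odd, which needs at least $k$ edges.

When $F$ is a $k$-cycle, the surviving terms with all $n_l=1$ correspond to the $2k$ cyclic numberings of its nodes. Hence

$$u_F^+=u_F^-\ \text{ if }e(F)<k,\qquad u_F^+-u_F^-=2\Psi\ \text{ if $F$ is a $k$-cycle}. \tag{6}$$

*Step 4: the chain.* Put $\kappa=h/\sqrt{r_n}$ and $\tau=\kappa/n$. Define $\delta>0$ by $2\delta^k=\kappa\lambda_n^{-k}$, and put $\eta=\delta\sqrt{\lambda_n}$. Then $2\eta^k\le h$, and $\tau,\delta\to0$.

Give each node $N$ independent labels as in Step 3. In the graphon $w_\theta$, positions have density $1+\theta\tau g$, and the kernel is

$$w\prod_{r\le\theta}(1+\delta U^{+}_{(r)})\prod_{r>\theta}(1+\delta U^-_{(r)}),$$

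where $U_{(r)}^\pm$ uses the $r$th label. For large $n$, all of $w_0,\dots,w_N$ lie in $\mathcal W$.

The only nonempty edge set in $H$ with no node of degree one is its cycle $C$. Therefore

$$t(H,w_\theta)=\int(1+\delta^ku_C^+)^\theta(1+\delta^ku_C^-)^{N-\theta}\prod_{ab\in H}w(x_a,x_b)\prod_a(1+\theta\tau g(x_a))\,d\mu^v.$$

By (6),

$$t(H,w_{\theta+1})-t(H,w_\theta)=\tau\sigma_1^2+2\delta^k\sigma_C^2+O((\tau+\delta^k)^2)=h\sqrt{r_n}\,(\sigma^2(w)+o(1)). \tag{7}$$

*Step 5: the distance between neighbors.* Suppose edge probabilities $p_{ij}\le1/2$ are replaced by $p_{ij}(1+\delta U_{ij})$, where $U_{ij}$ depends on unobserved labels. The likelihood ratio of $A$ is

$$L=E_s\prod_{i<j}(1+\delta U_{ij}b_{ij})=\sum_F\delta^{e(F)}E_s[U_F]\,b_F,\qquad b_{ij}=\frac{A_{ij}-p_{ij}}{1-p_{ij}}. \tag{8}$$

Here $F$ runs over edge sets, and a subscript $F$ on $U$ or $b$ denotes the product over $F$. We have $|b_{ij}|\le1$. Under $p$, the $b_F$ are orthogonal and $Eb_{ij}^2=p_{ij}/(1-p_{ij})$. That cycles control such ratios is known for block models from Mossel et al. (2015) and Banerjee (2018).

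To compare $w_\theta$ with $w_{\theta+1}$, reveal the positions and every label except the $(\theta+1)$st. This can only increase $\mathsf d$. Let $p_{ij}$ be the edge probabilities with the $(\theta+1)$st factor omitted, and let $L^\pm$ be (8) for $U^\pm$.

Let $m,m'$ be the two laws of the revealed variables. The joint squared distance is $\mathsf d(m,m')^2$ plus the conditional squared distance integrated against $\sqrt{dm\,dm'}\le(dm+dm')/2$. It is therefore at most

$$\tfrac14n\tau^2(\sigma_1^2+o(1))+\max E\big(\sqrt{L^+}-\sqrt{L^-}\big)^2. \tag{9}$$

The maximum is over the laws $m$ and $m'$, with the edges drawn from $p$.

Write $L^\pm=\sum_j\eta^jL_j^\pm$, and replace $\eta$ by a complex number $\zeta$ with $|\zeta|\le1$. For even $q$, take $q$ independent copies of the hidden labels and integrate out $A$. This gives

$$E|L^\pm(\zeta)|^q=E\prod_{i<j}(1+M_{ij}/n).$$

Since $Eb_{ij}=0$, every term of $M_{ij}$ involves at least two copies. Hence $|M_{ij}|\le C_q|\zeta|^2$. Also, $M_{ij}$ is a symmetric function of the i.i.d. data of nodes $i$ and $j$, and it has mean zero in each argument.

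Arcones and Giné (1993, Proposition 2.3) prove the following. A real symmetric kernel $M$ with mean zero in each argument and $|M|\le B$ satisfies
$$P\Big(\Big|n^{-1}\sum_{i<j}M_{ij}\Big|>x\Big)\le c_1e^{-c_2x/B},$$
with universal $c_1,c_2>0$. Apply this to $\operatorname{Re}M$, and use $|1+z|\le\exp(\operatorname{Re}z+|z|^2/2)$. We get $\|L^\pm(\zeta)\|_q\le C$ on a disc $|\zeta|\le\zeta_q$ that does not depend on $n$, $N$ or $h$.

Cauchy's formula now gives $\|L_j^\pm\|_q\le C\zeta_q^{-j}$. With (6), for small $h$,

$$\|L^\pm-1\|_q\le C\eta,\qquad\big\|L^+-L^--\eta^k(L_k^+-L_k^-)\big\|_2\le C\eta^{k+1}. \tag{10}$$

Consider an edge set with $k$ edges and no node of degree one. Either it has fewer than $k$ nodes, or it is a disjoint union of cycles. Sets of the first kind contribute $O(1/n)$ to $E(L_k^+-L_k^-)^2$. By (6), among sets of the second kind only single $k$-cycles contribute. There are $(n)_k/(2k)$ of these, so

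$$E(L_k^+-L_k^-)^2=4\sigma_C^2+O(\rho_n)+o(1).$$

Take $q=4k+4$. By (10), both $|L^\pm-1|\le\sqrt\eta$ outside an event of probability $O(\eta^{2k+2})$. When both inequalities hold,

$$(\sqrt{L^+}-\sqrt{L^-})^2\le\frac{(L^+-L^-)^2}{4(1-\sqrt\eta)}.$$

On the exceptional event we bound the left side by $|L^+-L^-|$. By Cauchy–Schwarz, that event contributes $O(\eta^{2k+1})$.

Finally, $4\eta^{2k}=\kappa^2\lambda_n^{-k}$ and $\rho_n\lambda_n^{-k}=o(1/n)$. So (9) yields

$$4d^2\le h^2\big(\sigma^2(w)+Ch^{1/(2k)}+o(1)\big).$$

With (7), this is (5) for $\alpha=\iota=\sigma^2(w)$. ∎

Divergence of the degree is needed for consistency. Suppose $\lambda_n$ stays between two positive constants, and fix a small $\delta$. Then (10) still holds, and the laws of $G_n$ under $w(1+\delta U^\pm)$ are within total variation $1/2$. Their densities of $H$ differ by $2\delta^k\sigma_C^2$. Hence $\liminf R_n(\mathcal W)>0$.

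## 2 Efficiency of k-star Counts

**Theorem 2.1.** *In the setting of Section 1:*

*(a) Let $H$ be a $k$-star or any other tree, and let $\inf_n\lambda_n>0$. Then $R_n(\mathcal W)/V_n(\mathcal W)\to1$.*

*(b) Let $\lambda_n\to\lambda\in(0,\infty)$, and let $w$ be any bounded graphon. Let $Z_n$ be a fixed linear combination of counts of trees with at most $m$ edges. If $\delta_n\to0$ and $n^{1/(2m)}\delta_n\to\infty$, then*

$$\lim nR_n(B(w,\delta_n))=\lim n\operatorname{Var}_wZ_n. \tag{11}$$

*This remains true for estimators that also observe the positions $\xi_i\in\Omega$, but not the labels.*

At constant degree, every subtree of $H$ contributes to the leading variance, and the lower bound must account for all of them. The nearest precedent is for independent data: Tierney and Lambert (1984) showed that empirical estimators are efficient in sufficiently rich mixture models. In a network, the likelihood couples the latent variables of all the nodes. We avoid analyzing it at $w$ by placing the unknown parameter in weakly interacting labels.

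**Proof 2.1.**

We first prove (b). Write $\delta=\delta_n$. Define $b_{ij}$ as in (8), always with $p_{ij}=\rho_nw(\xi_i,\xi_j)$. Thus $b_{ij}$ is a function of $(\xi,A)$ alone.

*Step 1: cluster sums.* Call $D=\sum_IY_I$ a *cluster sum* if there is a constant $M$, independent of $n$ and of the parameters below, such that:

- $I$ runs over nonempty sets of at most $M$ nodes;
- $Y_I$ depends only on the positions, labels and edges inside $I$;
- $|Y_I|\le M\sum_T|b_T|$, where $T$ runs over all trees with node set $I$, and $b_T=1$ if $|I|=1$.

For example, $nZ_n$ is a cluster sum, because $A_{ij}\le|b_{ij}|$.

Fix $w'\in B(w,\delta)$. Terms with disjoint node sets are independent. Given the latent variables, the $b_{ij}$ are independent and $E|b_{ij}|\le C/n$. If $I$ and $I'$ meet, the union of a tree on $I$ and a tree on $I'$ is connected. So both $E|Y_IY_{I'}|$ and $E|Y_I|\,E|Y_{I'}|$ are $O(n^{1-|I\cup I'|})$. Summing,

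$$\operatorname{Var}_{w'}D\le Cn. \tag{12}$$

On a set of boundedly many nodes, the law of $(\xi,A)$ under $w'$ has density $1+O(\delta)$ with respect to its law under $w$. The same summation therefore shows that cluster sums not involving the labels satisfy

$$\operatorname{Cov}_{w'}(D,D')=\operatorname{Cov}_w(D,D')+O(\delta n). \tag{13}$$

*Step 2: the score we need.* A finite partition of $\Omega$ gives each node a color $c_i\in\{1,\dots,q\}$. Let $\mathcal J$ be the set of isomorphism types of connected node-colored graphs with between $1$ and $m$ edges. Colorings need not be proper. Consider statistics

$$S=\sum_ig(\xi_i)+\sum_{J\in\mathcal J}\gamma_JS_J,\qquad S_J=\sum_{F\cong J}b_F, \tag{14}$$

where $g$ is now any bounded function with mean zero, and the $\gamma_J$ are constants. These are cluster sums. We claim that for each $\epsilon>0$, some such $S$ satisfies

$$\limsup n^{-1}\operatorname{Var}_w(nZ_n-S)\le\epsilon. \tag{15}$$

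It suffices to treat one tree $H$. Following Janson and Nowicki (1991), substitute $A=p+(1-p)b$ in (1). This writes $nZ_n$ as a sum of terms $X_F$, indexed by the edge sets $F\subset H$ on which $b$ is chosen.

The term $X_\emptyset$ is $n$ times a bounded U-statistic. It equals a constant plus $\sum_ig(\xi_i)$, up to an error of variance $O(1)$.

If $F\ne\emptyset$ has $c$ components, orthogonality gives $EX_F^2=O(n^{2-c})$. So only connected $F$ matter. For these, drop the factors $1-p$, and replace $\prod_{H\setminus F}w$ by its conditional mean $\psi_F$ given the positions on $F$. The error has variance $O(1)$, because two centered terms are correlated only if they share the copy of $F$ and a further node.

What remains is $(\lambda^{-e(F)}+o(1))\sum_\varphi\psi_F(\xi_\varphi)b_{\varphi F}$, summed over injections of the nodes of $F$. The function $\psi_F$ is a product of bounded functions of one variable. It can therefore be approximated uniformly by a function of the colors, for a fine enough partition. This proves (15).

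*Step 3: labels with freely adjustable moments.* We construct smooth functions $\Gamma_{cc'}:[0,1]^2\to[0,1]$ with $\Gamma_{cc'}(s,s')=\Gamma_{c'c}(s',s)$. We also construct probability densities $\nu_{a,c}:[0,1]\to[1/2,2]$, depending smoothly on $a$ near $0\in\mathbb R^{\mathcal J}$, such that

$$t_J(a):=\int\prod_{ij\in J}\Gamma_{c_ic_j}(s_i,s_j)\prod_i\nu_{a,c_i}(s_i)\,ds=t_J(0)+a_J\qquad(J\in\mathcal J). \tag{16}$$

This is a colored variant of the independence theorem of Erdős et al. (1979).

Consider the types of rooted connected colored graphs $(J,r)$ with at most $m$ edges, including single nodes. Let $t_{J,r}(c,s)$ be zero unless $c=c_r$. If $c=c_r$, let it be the integral of $\prod_J\Gamma$ over uniform labels, with $s_r=s$ held fixed. We first choose $\Gamma$ so that these functions are linearly independent.

Let $X$ be the disjoint union of all connected colored graphs with at most $m$ edges. For each color, split $[0,1]$ into equal intervals indexed by the nodes of $X$ of that color. Let $\Gamma$ be the adjacency function of $X$. Then $t_{J,r}$ is a positive multiple of the number of color-preserving homomorphisms $J\to X$ that send $r$ to a given node.

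The corresponding counts of *injective* homomorphisms are linearly independent. Indeed, evaluate the count for $(J,r)$ at a node $r'$ of a component $J'$ with $e(J')\le e(J)$. The result is nonzero exactly when $(J',r')\cong(J,r)$, so the evaluation matrix is triangular with nonzero diagonal.

Each homomorphism count is the injective count plus injective counts of quotients with fewer nodes. These quotients belong to the same family. Hence the $t_{J,r}$ are linearly independent. Their Gram matrix is continuous in $\Gamma$ for the $L^1$ distance, so they remain independent after a slight smoothing of $\Gamma$.

For each $J\in\mathcal J$, with $v(J)$ nodes, we can now choose a bounded function $g_J$ such that
$$\sum_c\int g_J(c,s)\,t_{J',r'}(c,s)\,ds=\frac{\mathbf 1\{J'\cong J\}}{v(J)}\quad\text{for all }(J',r').$$
The single-node cases say that each $g_J(c,\cdot)$ integrates to zero. Use the densities $1+\sum_J\beta_Jg_J(c,\cdot)$. The polynomial map $\beta\mapsto(t_J)_{J\in\mathcal J}$ has identity Jacobian at $0$. The inverse function theorem gives (16).

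*Step 4: the score of the label model.* Draw $s_i$ from $\nu_i=\nu_{a,c_i}$, and use the kernel $w(1+\delta\Gamma)$. Let $L$ be the ratio (8), and let $\langle\cdot\rangle$ denote conditional expectation given $(\xi,A)$. We claim that

$$\partial_{a_J}\log L=\delta^{e(J)}\big(S_J+\delta\langle D_J\rangle\big), \tag{17}$$

where $D_J$ is a cluster sum, uniformly in small $a$ and in $\delta\le1/2$. In this step, $a$ and $\delta$ are independent variables.

The conditional density of the labels is proportional to $Q\prod_i\nu_i(s_i)$, where $Q=\prod_{i<j}(1+\delta\Gamma_{ij}b_{ij})$. Let $Y$ be bounded with $\int Y\nu_i\,ds_i=0$, and put
$$\tilde Y=-\frac1{\nu_i(s_i)}\int_0^{s_i}Y\nu_i.$$
Then $\sup_s|\tilde Y|\le2\sup_s|Y|$, and $\tilde Y$ vanishes at $s_i=0$ and $s_i=1$. Integration by parts in $s_i$ gives

$$\langle Y\rangle=\delta\sum_{j\ne i}b_{ij}\Big\langle\tilde Y\,\frac{\partial_{s_i}\Gamma_{ij}}{1+\delta\Gamma_{ij}b_{ij}}\Big\rangle. \tag{18}$$

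Now let $D=\sum_IY_I$ be a cluster sum that does not depend on $\delta$. Integrate the labels in $I$ against the $\nu_i$ one at a time. This telescopes to $Y_I=Y_I^0+\sum_{i\in I}Y_{I,i}$, where $Y_I^0$ has no labels and $\int Y_{I,i}\nu_i\,ds_i=0$.

Apply (18) to each $Y_{I,i}$, and assign the $j$th summand to the set $I\cup\{j\}$. If $j\notin I$, the new factor $b_{ij}$ extends every tree on $I$ to a tree on $I\cup\{j\}$. If $j\in I$, we use $|b_{ij}|\le1$. Hence
$$\langle D\rangle=D^0+\delta\langle D'\rangle,$$
where $D^0=\sum_IY_I^0$ and $D'$ is a cluster sum.

The sum $D'$ depends on $\delta$ only through the denominators in (18). Expand them as finite geometric series with remainder. For any $\ell$, this gives $D'=\sum_{l<\ell}\delta^lD'_l+\delta^\ell D''$. All of these are cluster sums, and the $D'_l$ do not depend on $\delta$. Induction on $\ell$ now yields

$$\langle D\rangle=\sum_{l<\ell}\delta^lE_l+\delta^\ell\langle D^{(\ell)}\rangle, \tag{19}$$

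where $D^{(\ell)}$ is a cluster sum, and the $E_l$ are functions of $(\xi,A)$ that do not depend on $\delta$. For fixed $n,\xi,A,a$, the last bracket stays bounded as $\delta\to0$. So the $E_l$ are the Taylor coefficients of $\langle D\rangle$ in $\delta$.

Apply (19) with $\ell=e(J)+1$ to $D=\sum_i\partial_{a_J}\log\nu_i(s_i)$. For this choice, $\langle D\rangle=\partial_{a_J}\log L$, and we can read off the Taylor coefficients from (8).

The coefficient $E_s[\Gamma_F]$ factors over the components of $F$. If $e(F)\le e(J)$, then by (16) its derivative in $a_J$ is $\mathbf 1\{F\cong J\}$. For fixed $n$, we thus have $L=1+O(\delta)$ and $\partial_{a_J}L=\delta^{e(J)}S_J+O(\delta^{e(J)+1})$. So $E_l=0$ for $l<e(J)$, and $E_{e(J)}=S_J$. This proves (17).

*Step 5: the chain.* Fix $S$ as in (14). For $0\le\tau\le Nh/\sqrt n$, let $w_\tau$ be the label model with position density $1+\tau g$ and

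$$a_J=\tau\gamma_J\delta^{-e(J)}.$$

Since $\sqrt n\,\delta^m\to\infty$, we have $a\to0$ and $\tau=o(\delta)$. Thus $w_\tau$ is well defined and lies in $B(w,\delta)$ for large $n$.

By (17), the score of $(\xi,A)$ for the parameter $\tau$ is

$$\dot\ell_\tau=\sum_i\frac{g(\xi_i)}{1+\tau g(\xi_i)}+\sum_J\gamma_J\big(S_J+\delta\langle D_J\rangle\big)=S+\delta\langle D\rangle$$

for a cluster sum $D$. A score has mean zero, and $\operatorname{Var}\langle D\rangle\le\operatorname{Var}D$. By (12) and (13), uniformly in $\tau$,

$$E_\tau\dot\ell_\tau^2=\operatorname{Var}_wS+O(\delta n),\qquad\frac{d}{d\tau}E_\tau Z_n=\operatorname{Cov}_\tau(Z_n,\dot\ell_\tau)=\operatorname{Cov}_w(Z_n,S)+O(\delta).$$

The distance $\mathsf d$ between two members of this family is at most the integral of $\frac12(E_\tau\dot\ell_\tau^2)^{1/2}$ between them. The points $\tau=\theta h/\sqrt n$ therefore give a chain as in (5), with $r_n=1/n$. We conclude that if $\operatorname{Cov}_w(Z_n,S)\to\alpha>0$ and $n^{-1}\operatorname{Var}_wS\to\iota$, then

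$$\liminf nR_n(B(w,\delta_n))\ge\alpha^2/\iota. \tag{20}$$

We used the law of $(\xi,A)$, so this bound holds even when $\xi$ is observed.

*Step 6: conclusion.* Group pairs of copies by their overlap. This writes $n\operatorname{Var}_wZ_n$ as a finite sum of motif densities and their products, with convergent coefficients. It therefore has a limit $\sigma^2(w)$, uniformly over graphons with a common bound. The upper bound in (11) follows from (13).

For the lower bound, assume $\sigma^2(w)>0$, and take $S$ from (15) with $\epsilon<\sigma^2(w)$. Along any subsequence where $\alpha$ and $\iota$ exist, $\sigma^2(w)-2\alpha+\iota\le\epsilon$. So $\alpha>0$ and
$$\alpha^2/\iota\ge2\alpha-\iota\ge\sigma^2(w)-\epsilon.$$
Letting $\epsilon\to0$ proves (b).

Each $w\in\mathcal W$ has $B(w,\delta_n)\subset\mathcal W$ for large $n$. So (b) and the uniform convergence give

$$n\big(V_n(\mathcal W)-R_n(\mathcal W)\big)\to0 \tag{21}$$

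for every fixed linear combination of tree counts.

For (a), pass to a subsequence with $\lambda_n\to\lambda\in(0,\infty]$. As in Proof 1.1, $\sigma_1^2>0$ somewhere in $\mathcal W$. Projection on the positions gives $n\operatorname{Var}_wZ_n\ge\sigma_1^2$, so $\liminf nV_n>0$. If $\lambda<\infty$, apply (21). If $\lambda=\infty$, Proof 1.1 applies with $r_n=1/n$, $\sigma_C=0$ and no labels. ∎

The radius $n^{-1/(2m)}$ in part (b) cannot be reduced in general. Near the constant graphon, each term of the variance of a star count becomes unavoidable at its own scale.

**Theorem 2.2.** *Let $H$ be the $k$-star, with $k\ge2$ edges, and let $\lambda_n\to\lambda\in(0,\infty)$. Let $1\le j\le k$, $\delta_n\to0$ and $\sqrt n\,\delta_n^j\to\infty$. If $j<k$, assume also $\sqrt n\,\delta_n^{j+1}\to0$. Then*

$$nR_n(B(1,\delta_n))\to\frac{2k^2}{\lambda}+\sum_{i=2}^j\binom ki^2\frac{i!}{\lambda^i}, \tag{22}$$

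*while $nV_n(B(1,\delta_n))$ tends to the same expression with $j=k$.*

**Proof 2.2.**

Let $Y_i$ be the $i$-star count (1) with $A/\rho_n-1$ in place of $A/\rho_n$. Then $Z_n=1+\sum_{i=1}^k\binom kiY_i$, and $|EY_i|\le\delta_n^i$ on $B(1,\delta_n)$.

With one color, $nY_i$ is a convergent multiple of $S_J$, where $J$ is the $i$-star. Under $w=1$ the $Y_i$ are uncorrelated. Moreover, $n\operatorname{Var}Y_1\to2/\lambda$, and $n\operatorname{Var}Y_i\to i!/\lambda^i$ for $i\ge2$. By (13), these limits hold uniformly on the ball. This gives the claim about $V_n$.

The estimator $1+\sum_{i\le j}\binom kiY_i$ has bias $o(n^{-1/2})$, so it attains (22).

For the lower bound, note that Step 5 of Proof 2.1 restricts the number of edges in $S$, but not in $Z_n$. Apply (20) with $m=j$. Take $S$ to be $n\sum_{i\le j}\binom kiY_i$, with its coefficients replaced by their limits. Both $\alpha$ and $\iota$ then equal the right side of (22). ∎

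## 3 Efficiency of Local Statistics

Fix a radius $r$. A function $f(G,i)$ is *local* if it depends only on the rooted isomorphism type of the subgraph induced by the nodes within distance $r$ of $i$. It is *polynomially bounded* if $|f|\le C\beta^C$, where $\beta$ is the number of those nodes.

Averages of such functions include:

- the fraction of nodes with a given degree (see Lunde and Lahiri, 2026, for limit theorems on degree distributions);
- the mean number of nodes within distance $r$ of a node;
- the mean output of a fixed-depth message-passing algorithm with bounded output.

**Theorem 3.1.** *Let $\lambda_n$ stay between two positive constants. Let $Z_n=n^{-1}\sum_if(G_n,i)$, with $f$ local and polynomially bounded, and define $R_n$ and $V_n$ by (2). Then*

$$n\big(V_n(\mathcal W)-R_n(\mathcal W)\big)\to0.$$

*In particular, $R_n/V_n\to1$ whenever $\liminf nV_n>0$.*

Thus fitting a graphon, and reporting the value of the statistic predicted by the fit, cannot improve the leading worst-case risk of the observed value.

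**Proof 3.1.**

Pass to a subsequence on which $\lambda_n$ converges. For an edge set $F$, put
$$\hat f(F,i)=\sum_{F'\subset F}(-1)^{|F\setminus F'|}f(F',i),$$
so that $f(G,i)=\sum_{F\subset G}\hat f(F,i)$. The coefficient $\hat f(F,i)$ vanishes unless $F$ lies in its own radius-$r$ ball around $i$.

Let $f_M$ keep only the terms where $F$ is a tree containing $i$ with at most $M$ edges, including the one-node tree. Then $\sum_if_M(G,i)$ is a constant plus a linear combination of tree counts.

Suppose the ball around $i$ is a tree with $\beta$ nodes. Then $f=f_M$ if $\beta\le M$. For any $\beta$, $|f-f_M|\le C4^\beta\beta^C$, with $C$ independent of $M$. If the ball is not a tree, $|f-f_M|\le C_M\beta^{C_M}$.

Put $\Phi(G)=\sum_i(f-f_M)(G,i)$. We use the Efron–Stein bound for node deletion (compare Lin et al., 2020):

$$\operatorname{Var}\Phi(G_n)\le\sum_jE\big(\Phi(G_n)-\Phi(G_n-j)\big)^2. \tag{23}$$

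It holds because the $j$th increment of the node-exposure martingale is unchanged when $\Phi(G_n-j)$ is subtracted from $\Phi(G_n)$.

Let $B$ be the number of nodes within distance $2r$ of $j$. Let $\mathcal C$ be the event that these nodes span a cycle. Deleting $j$ changes only the terms with $i$ within distance $r$ of $j$. Hence

$$|\Phi(G_n)-\Phi(G_n-j)|\le C5^B\mathbf 1\{B>M\}+C_MB^{C_M}\mathbf 1_{\mathcal C}.$$

The variable $B$ is dominated by the population up to generation $2r$ of a branching process with $\mathrm{Bin}(n,K\rho_n)$ offspring. So $Ee^{sB}$ is bounded in $n$ and $w$, for every $s$. Counting connected subgraphs through $j$ that contain a cycle gives $P(\mathcal C)=O(1/n)$. By (23),

$$\lim_{M\to\infty}\limsup_n\sup_{w\in\mathcal W}n^{-1}\operatorname{Var}_w\Phi=0.$$

For each $\epsilon>0$, we can therefore write $Z_n=Y_n+Q_n$. Here $Y_n$ is a fixed linear combination of the tree counts (1), and $Q_n$ is a statistic with $\sup_w\operatorname{Var}_wQ_n\le\epsilon/n$ for large $n$.

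If $\hat\psi$ estimates $E_wZ_n$, then $\hat\psi-Q_n$ estimates $E_wY_n$, with root mean squared error larger by at most $\sqrt{\epsilon/n}$. The standard deviations of $Z_n$ and $Y_n$ also differ by at most $\sqrt{\epsilon/n}$. Apply (21) to $Y_n$ and let $\epsilon\to0$. ∎

## 4 Inefficiency of Counts with Two or More Cycles

**Theorem 4.1.** *Let $H$ be connected with $e>v$. Suppose $\lambda_n\to\infty$ and $\lambda_n^e=o(n^{e-v})$. Then $R_n(\mathcal W)=O(1/\lambda_n)$, whereas $\liminf V_n(\mathcal W)>0$.*

*Consequently, under the standing assumptions of Section 1, a connected motif satisfies $R_n(\mathcal W)/V_n(\mathcal W)\to1$ for every sequence $\lambda_n\to\infty$ if and only if it has at most one cycle.*

**Proof 4.1.**

We have $P(Z_n\ne0)\le n^v(K\rho_n)^e\to0$. Since $\operatorname{Var}_wZ_n\ge t(H,w)^2P(Z_n=0)$, the claim about $V_n$ follows.

For $R_n$, we use a least cut norm estimator, following the idea of Borgs et al. (2021). Put
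$$\|Q\|_\square=n^{-2}\max_{I,I'}\Big|\sum_{i\in I,\,j\in I'}Q_{ij}\Big|.$$
Let $W_n$ be the matrix $(w(\xi_i,\xi_j))$ with zero diagonal. Bernstein's inequality and a union bound over the $4^n$ pairs $I,I'$ give $\|A/\rho_n-W_n\|_\square\le C\lambda_n^{-1/2}$, with probability at least $1-e^{-n}$.

Let $\hat Q$ minimize $\|A/\rho_n-Q\|_\square$ over symmetric matrices with entries in $[0,K]$. On that event, $\|\hat Q-W_n\|_\square\le2C\lambda_n^{-1/2}$.

View such matrices as graphons on $n$ equally likely points. The counting lemma (Lovász, 2012, Lemma 10.23) states that
$$|t(H,Q)-t(H,Q')|\le eK^{e-1}\|Q-Q'\|_\square.$$
Also, $t(H,W_n)$ is within $O(1/n)$ of a bounded U-statistic with mean $t(H,w)$. So the bounded estimator $t(H,\hat Q)$ has risk $O(1/\lambda_n)$, uniformly on $\mathcal W$.

The final statement follows by taking $\lambda_n=\log n$ here, and using Theorems 1.1 and 2.1(a). ∎

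## References

Arcones, M. and Giné, E. (1993). Limit theorems for U-processes. *Ann. Probab.* 21.

Banerjee, D. (2018). Contiguity and non-reconstruction results for planted partition models: the dense case. *Electron. J. Probab.* 23.

Bickel, P., Chen, A. and Levina, E. (2011). The method of moments and degree distributions for network models. *Ann. Statist.* 39.

Bickel, P., Choi, D., Chang, X. and Zhang, H. (2013). Asymptotic normality of maximum likelihood and its variational approximation for stochastic blockmodels. *Ann. Statist.* 41.

Borgs, C., Chayes, J., Cohn, H. and Ganguly, S. (2021). Consistent nonparametric estimation for heavy-tailed sparse graphs. *Ann. Statist.* 49.

Erdős, P., Lovász, L. and Spencer, J. (1979). Strong independence of graphcopy functions. In *Graph Theory and Related Topics*. Academic Press.

Gao, C., Lu, Y. and Zhou, H. (2015). Rate-optimal graphon estimation. *Ann. Statist.* 43.

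Gill, R. and Levit, B. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

Janson, S. and Nowicki, K. (1991). The asymptotic distributions of generalized U-statistics with applications to random graphs. *Probab. Theory Related Fields* 90.

Klopp, O., Tsybakov, A. and Verzelen, N. (2017). Oracle inequalities for network models and sparse graphon estimation. *Ann. Statist.* 45.

Lin, Q. Jackknife estimate of large networks (Proof-2- kcycle and kstar). Note.

Lin, Q., Lunde, R. and Sarkar, P. (2020). On the theoretical properties of the network jackknife. *ICML*; arXiv:2004.08935.

Lovász, L. (2012). *Large Networks and Graph Limits*. American Mathematical Society.

Lunde, R. and Lahiri, S. (2026). Uniform central limit theorems for degree distributions of sparse graphon models. arXiv:2611.06892.

Mossel, E., Neeman, J. and Sly, A. (2015). Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields* 162.

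Tierney, L. and Lambert, D. (1984). Asymptotic efficiency of estimators of functionals of mixed distributions. *Ann. Statist.* 12.

Zhang, Y. and Xia, D. (2022). Edgeworth expansions for network moments. *Ann. Statist.* 50.
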